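\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\mA}{{\bm A}}
\newcommand{\mB}{{\bm B}}
\newcommand{\mE}{{\bm E}}
\newcommand{\mG}{{\bm G}}
\newcommand{\mH}{{\bm H}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mM}{{\bm M}}
\newcommand{\mPhi}{{\bm\Phi}}
\newcommand{\mPsi}{{\bm\Psi}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
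\allowdisplaybreaks[1]

\title{Randomized progressive iterative approximation in the maximum norm:\\ a cutoff for regularly sampled B-spline curve and surface fittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized progressive iterative approximation (RPIA) fits a curve or a surface by moving one of $N$ blocks of control points at a time. Wu and Liu proved that it converges in expectation when the collocation matrix has full column rank. Under the same assumption, we bound with high probability the number $K_\eps$ of steps after which the largest control point error stays reduced by a factor $\eps$, for all data and all initial points at once. For B-splines of fixed order, regularly distributed parameters and blocks of consecutive indices of bounded size, the bound is sharp. Let $T$ be the coupon collector time of the blocks. If $N\to\infty$ and $\log(1/\eps)=o(\log N)$, then $K_\eps/T\to1$ in probability. The smallest singular value, which governs the known mean-square estimates, thus disappears from the leading term. If in addition no block is a singleton, then for every $\eps\le1/\log N$ the difference $K_\eps-T$ has, with high probability, the exact order $N\log(1/\eps)\log\big(e+\log N/\log(1/\eps)\big)$. An example shows that the first statement fails for well-conditioned matrices without locality.
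\end{abstract}

\section{Introduction}\label{sec:1}
Passing a curve or a surface close to a large set of measured points is a basic task of geometric design. Progressive iterative approximation (PIA) does so by moving the control points repeatedly along vectors built from the current fitting errors; see \cite{LBW} and the survey \cite{LMD}. Its least-squares version, due to Deng and Lin \cite{DL}, admits more data points than control points. That version has since been analyzed for singular systems \cite{LCZ} and accelerated by memory terms \cite{HW}.

Wu and Liu \cite{WL} introduced the randomized PIA (RPIA), in which each step moves a single block of control points drawn at random. Their main theorems say that the expected iterate tends to the least-squares solution if the collocation matrices have full column rank. Cen, Zhang and Zhong \cite{CZZ} proved the analogous statement for a regularized variant.

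More can be read off from the literature on randomized coordinate descent. Let $\mM$ be the collocation matrix, $\sigma$ its smallest singular value, and $N$ the number of blocks. Put $\Lambda=\|\mM\|_F^2/\sigma^2$, and let $\kappa\sigma^2$ be the largest squared Frobenius norm of a block of columns, so that $N\le\Lambda\le\kappa N$. The analyses of Leventhal and Lewis \cite{LL} and of Du and Sun \cite[Theorem 7]{DS} give the factor $1-1/\Lambda$ per step for the mean-square error in the norm $\|\mM\cdot\|$. Du, Ruan and Sun \cite{DRS} treat matrix least-squares problems. Anderson et al.\ \cite{ACHLR} bound higher moments of such errors, and the theorem of Derezi\'nski and Dong \cite{DD} yields a rate $O(1/k)$ for the mean-square gradient that does not involve $\sigma$. All these results concern Euclidean norms. Frommer and Szyld \cite{FS} obtain weighted $\ell_1$ estimates for randomized relaxation, under generalized diagonal dominance.

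A design tolerance, however, has to hold at every point of the curve or surface. Let $K_\eps$ be the number of steps after which the largest control point error stays below $\eps$ times its initial value, whatever the data and the initial points. Converting a mean-square estimate to the maximum norm gives a bound of order $\Lambda\log(\kappa N/\eps)$, in which the condition number multiplies $\log N$. On the other hand, every block must be drawn at least once. This takes about $T$ steps, where the coupon collector time $T$ depends on the sampling probabilities alone and equals $N\log N$ when they are uniform. We show that for well-conditioned, locally supported bases the second quantity gives the true count.

We describe locality by a growth condition: at most $\gamma(r+1)^d$ control points lie within $r$ links of any block. Every basis satisfies it for some $\gamma$ and $d$. B-spline curves and surfaces with bounded blocks of consecutive indices satisfy it with bounded $\gamma$ and with $d=1$ and $d=2$, respectively. For $\mM$ of full column rank our contributions are the following.

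\begin{enumerate}[(1)]
\item {\sf An additive bound.} With probability at least $1-\delta$,
\[
K_\eps\le T+C_d\,\Lambda L\log\Big(e+\frac{T}{\Lambda L}\Big),\qquad L=\log\frac{\gamma\kappa\log(eN)}{\eps\delta}
\]
(Theorem \ref{thm:upper}). This contains the theorems of \cite{WL}. For bounded $\gamma$, the factor $\log N$ next to $\Lambda$ is replaced by iterated logarithms.
\item {\sf The exact leading term.} If $d$ is fixed, $N\to\infty$ and $\kappa\log(\gamma\kappa\log N/\eps)=o(\log N)$, then $K_\eps/T\to1$ in probability (Theorem \ref{thm:cutoff}). This cutoff can fail without the growth condition (Example \ref{ex:star}).
\item {\sf The order of the second term.} Suppose that $\gamma$, $d$ and $\kappa$ are bounded and that no block is a singleton. Then $K_\eps-T$ is determined up to a constant factor, with high probability, for every $\eps\le1/\log N$ (Theorem \ref{thm:second}).
\end{enumerate}

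To our knowledge these results are new for randomized block coordinate descent as well. The proofs combine the energy decrease of \cite{LL,DS}, used at a high power, with the finite speed at which random local updates spread information. The latter tool and the use of well-separated sites for lower bounds come from the study of Glauber dynamics; see Hayes and Sinclair \cite{HS} and Lubetzky and Sly \cite{LS}. Ozdaglar, Shah and Yu \cite{OSY} also exploit the slow growth of supports, in order to compute one component of a solution. The form of the second term is suggested by the problem of collecting several complete sets of coupons \cite{NS,ER}.

Section \ref{sec:2} recalls RPIA and fixes the notation. The three theorems are proved in Section \ref{sec:3} and applied to B-spline curves and surfaces in Section \ref{sec:4}. Section \ref{sec:5} tests the hypotheses on two examples, and Section \ref{sec:6} contains final comments.

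\section{The RPIA method}\label{sec:2}
We recall the two algorithms of \cite{WL} and then write them in one form. Throughout, $[n]=\{0,1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{The case of curves}
Let the rows of ${\bm q}$ be data points with parameters $x_0<\dots<x_m$. Let $\mu_0,\dots,\mu_n$ be a blending basis and $\mA=[\mu_i(x_h)]_{h,i}$ its collocation matrix. The $k$th curve is $\mathrm C^{(k)}(x)=\sum_i\mu_i(x){\bm p}_i^{(k)}$. A partition of $[n]$ is fixed. In each step, independently of the past, a part $\mathrm I$ is drawn with probability $\|\mA_{:,\mathrm I}\|_F^2/\|\mA\|_F^2$, and
\[
{\bm p}^{(k+1)}_{\mathrm I}={\bm p}^{(k)}_{\mathrm I}+\frac{\mA_{:,\mathrm I}^T({\bm q}-\mA{\bm p}^{(k)})}{\|\mA_{:,\mathrm I}\|_F^2}.
\]
The other control points do not move.

\subsection{The case of surfaces}
Let $\mB^T$ be the collocation matrix in the second variable, and fix a second partition of $[n]$. Besides $\mathrm I$, a part $\mathrm J$ of the second partition is drawn independently with probability $\|\mB_{\mathrm J,:}\|_F^2/\|\mB\|_F^2$. For each spatial coordinate, with data matrix ${\bm Q}$ and control net ${\bm P}^{(k)}$, the step is
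\[
{\bm P}^{(k+1)}_{\mathrm I,\mathrm J}={\bm P}^{(k)}_{\mathrm I,\mathrm J}+\frac{\mA_{:,\mathrm I}^T({\bm Q}-\mA{\bm P}^{(k)}\mB)\mB_{\mathrm J,:}^T}{\|\mA_{:,\mathrm I}\|_F^2\|\mB_{\mathrm J,:}\|_F^2}.
\]
After the columns of ${\bm P}^{(k)}$ are stacked, this is the curve step for the matrix $\mB^T\otimes\mA$ and the parts $\mathrm I\times\mathrm J$. The Kronecker product is needed only in the analysis.

\subsection{A common matrix form}
Let $\mM$ be any real matrix of full column rank, such as $\mA$ or $\mB^T\otimes\mA$. Its column indices are split into $N\ge2$ blocks, denoted by $b,c,\dots$. Let $\mE_b$ consist of the columns of the identity indexed by $b$, and let $\sigma$ be the smallest singular value of $\mM$. Put
\[
\mG=\mM^T\mM,\quad w_b=\|\mM\mE_b\|_F^2,\quad \pi_b=\frac{w_b}{\|\mM\|_F^2},\quad \Lambda=\frac{\|\mM\|_F^2}{\sigma^2},\quad \kappa=\frac{\max_bw_b}{\sigma^2}.
\]
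We write $\langle\vx,\vy\rangle_G=\vx^T\mG\vy$, with norm $\|\cdot\|_G$. The number $w_b$ is the trace of $\mG_{bb}=\mE_b^T\mG\mE_b$, whose eigenvalues are at least $\sigma^2$. Hence
\begin{equation}\label{eq:basic}
|b|\le\kappa,\qquad \frac{|b|}{\Lambda}\le\pi_b\le\pmax:=\frac{\kappa}{\Lambda},\qquad N\le\Lambda\le\kappa N .
\end{equation}

Let $\vz^{(k)}$ be the array of control points after $k$ steps minus the least-squares solution. By the normal equations,
\[
\vz^{(k)}=\mPhi_k\vz^{(0)},\qquad \mPhi_k=\mH_{b_k}\cdots\mH_{b_1},\qquad \mH_b=\mI-\frac{\mE_b\mE_b^T\mG}{w_b},
\]
where $b_1,b_2,\dots$ are independent with law $(\pi_b)$. Let $\|\vz\|_{\max}$ be the largest Euclidean length of a row of $\vz$. The maximum absolute row sum $\|\mPhi_k\|_\infty$ is the best constant in
$\|\vz^{(k)}\|_{\max}\le\|\mPhi_k\|_\infty\|\vz^{(0)}\|_{\max}$ over all data and initial points. For $0<\eps<1$ we therefore define
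\[
K_\eps=\min\{k\ge0:\ \|\mPhi_l\|_\infty\le\eps\ \text{for all }l\ge k\}.
\]

The \emph{coupon collector time} $T$ is defined by
\[
U(T)=1,\qquad U(t)=\sum_be^{-\pi_bt}.
\]
For real $t$, $s\ge0$ and $a\ge1$, we have
\begin{equation}\label{eq:U}
e^{-\pmax s}U(t)\le U(t+s)\le e^{-s/\Lambda}U(t),\qquad U(at)\le U(t)^a .
\end{equation}
Jensen's inequality gives $U(t)\ge Ne^{-t/N}$. Together with \eqref{eq:basic}, this yields
\begin{equation}\label{eq:T}
N\log N\le T\le\frac{\Lambda\log N}{\min_b|b|}.
\end{equation}

Link two different blocks $b$ and $c$ if $\mE_b^T\mG\mE_c\ne{\bm 0}$. Let $\cB(b,r)$ be the set of blocks at graph distance at most $r$ from $b$.

\begin{definition}
Let $\gamma\ge1$ and $d\ge0$. The problem has \emph{growth $(\gamma,d)$} if, for every $b$ and every integer $r\ge0$, the blocks of $\cB(b,r)$ contain at most $\gamma(r+1)^d$ indices in total.
\end{definition}

In that case $\cB(b,1)$ has at most $D:=2^d\gamma$ blocks. Every problem has growth $(\kappa N,0)$.

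\section{Convergence analyses of RPIA in the maximum norm}\label{sec:3}
In this section $\mM$ has full column rank and the problem has growth $(\gamma,d)$.

\subsection{The upper bound}
The first lemma shows that a high power of the energy decays at nearly the smallest sampling rate among the blocks with a nonzero residual, however small $\sigma$ may be.

\begin{lemma}\label{lem:moment}
Each $\mH_b$ is self-adjoint and nonexpansive with respect to $\langle\cdot,\cdot\rangle_G$. Let $\pi_0>0$, $s>0$ and $\alpha=s\pi_0\Lambda$. If a vector $\vx$ satisfies $\mE_b^T\mG\vx={\bm 0}$ whenever $\pi_b<\pi_0$, then
\[
\sum_b\pi_b\|\mH_b\vx\|_G^{2\alpha}\le\exp\big(-\pi_0(1-e^{-s})\big)\|\vx\|_G^{2\alpha}.
\]
\end{lemma}

\begin{proof}
The matrix $\mG\mH_b$ is symmetric, so $\mH_b$ is self-adjoint. Let $\vx\neq{\bm 0}$, ${\bm r}_b=\mE_b^T\mG\vx$ and $\varphi_b=\|{\bm r}_b\|^2/(w_b\|\vx\|_G^2)$. Since $\mG_{bb}\preceq w_b\mI$,
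\[
\|\mH_b\vx\|_G^2=\|\vx\|_G^2-\frac{2\|{\bm r}_b\|^2}{w_b}+\frac{{\bm r}_b^T\mG_{bb}{\bm r}_b}{w_b^2}\le(1-\varphi_b)\|\vx\|_G^2\le e^{-\varphi_b}\|\vx\|_G^2 .
\]
Moreover,
\[
\sum_b\pi_b\varphi_b=\frac{\|\mG\vx\|^2}{\|\mM\|_F^2\|\vx\|_G^2}\ge\frac1\Lambda .
\]
The function $f(y)=1-e^{-\alpha y}$ is increasing and concave, and $f(0)=0$. Thus $f$ is subadditive on $[0,\infty)$, and $f(ay)\le af(y)$ for $a\ge1$. Since $\varphi_b=0$ when $\pi_b<\pi_0$, we get
\[
\sum_b\pi_bf(\varphi_b)\ge\pi_0\sum_bf\Big(\frac{\pi_b\varphi_b}{\pi_0}\Big)\ge\pi_0f\Big(\frac1{\pi_0\Lambda}\Big)=\pi_0(1-e^{-s}).
\]
Hence $\sum_b\pi_be^{-\alpha\varphi_b}\le1-\pi_0(1-e^{-s})$, and the claim follows.
\end{proof}

The second lemma limits the spread of an error. An \emph{$r$-chain from $b$} in a sequence of blocks $(c_1,\dots,c_k)$ is a subsequence $c_{l_1},\dots,c_{l_r}$ such that consecutive terms of $b,c_{l_1},\dots,c_{l_r}$ are equal or linked.

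\begin{lemma}\label{lem:chain}
Let $r\ge1$.
\begin{enumerate}[\rm(i)]
\item The sequence $(b_1,\dots,b_k)$ contains an $r$-chain from $b$ with probability at most $\binom kr(D\pmax)^r$. The same holds for the reversed sequence.
\item Suppose that $(c_1,\dots,c_k)$ contains no $r$-chain from $b$, and that $\vx$ is supported on $b$. For $0\le l\le k$, the vector $\mH_{c_l}\cdots\mH_{c_1}\vx$ is supported on $\cB(b,r-1)$, and $\mH_{c_l}^T\cdots\mH_{c_1}^T\vx$ is supported on $\cB(b,r)$. The second vector is unchanged if all factors with blocks outside $\cB(b,r)$ are deleted.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), fix the $r$ positions. Given the earlier terms, each new term lies in the required ball of radius one with probability at most $D\pmax$. The reversed sequence has the same law.

For (ii), every chain from $b$ has length at most $r-1$, and so ends in $\cB(b,r-1)$. The matrix $\mH_c$ changes a vector only on $c$, and only if $c$ is within distance one of a block that meets its support. By induction on $l$, each block meeting the support of the first vector is $b$ or the end of a chain in $(c_1,\dots,c_l)$. The matrix $\mH_c^T$ changes a vector only on $\cB(c,1)$, and only if $c$ meets its support. By induction, each block meeting the support of the second vector is $b$ or is within distance one of the end of such a chain. In particular, a factor $\mH_c^T$ with $c\notin\cB(b,r)$ acts trivially.
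\end{proof}

\begin{lemma}\label{lem:tail}
For an integer $k\ge1$, $s>0$ and $0<\eps<1$, put
\[
r=\lceil15D\pmax k\rceil,\quad v=\gamma(r+1)^d,\quad h=\Lambda\log\frac{\kappa v^2}{\eps^2},\quad k'=(1-e^{-s})k-sh .
\]
Then $\bP(K_\eps>k)\le4v\,U(k')$.
\end{lemma}

\begin{proof}
For $i\ge0$ let $k_i=2^ik$, $r_i=2^ir$, $v_i=\gamma(r_i+1)^d$ and $\eta_i=\eps^2/(\kappa v_i^2)$. Since $v\ge2^d$, we have $v_i\le2^{id}v\le v^{2^i}$. Hence $\eta_i\ge\exp(-2^ih/\Lambda)$. Put $\zeta=vU(k')$. We show that $\|\mPhi_l\|_\infty\le\eps$ for all $k_i\le l\le2k_i$, except on an event of probability at most $2\zeta^{2^i}$.

Let $\mathcal F$ be the event that $(b_1,\dots,b_{2k_i})$ contains an $r_i$-chain from some block. We use Lemma \ref{lem:chain}(i), the inequality $2e^2<15$, and \eqref{eq:U} with $k'\le k$. They give
\[
\bP(\mathcal F)\le N\Big(\frac{2ek_iD\pmax}{r_i}\Big)^{r_i}\le Ne^{-r_i}\le Ne^{-\pmax k_i}\le U(k_i)\le U(2^ik')\le\zeta^{2^i}.
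\]

Next fix a column index $j$, with block $b$, and let $\vx_l$ be the $j$th column of $\mPhi_l$. Then $\|\vx_0\|_G^2=G_{jj}$. Let $\pi_0$ be the smallest $\pi_c$ with $c\in\cB(b,r_i)$, and let $\alpha=s\pi_0\Lambda$. Let $\mathcal A_l$ be the event that $\vx_0,\dots,\vx_l$ are all supported on $\cB(b,r_i-1)$. On $\mathcal A_l$ the vector $\mG\vx_l$ is supported on $\cB(b,r_i)$, so Lemma \ref{lem:moment} applies to $\vx_l$. As $\mathcal A_{l+1}\subseteq\mathcal A_l$,
\[
\bE\big[\mathbf 1_{\mathcal A_{l+1}}\|\vx_{l+1}\|_G^{2\alpha}\big]\le e^{-\pi_0(1-e^{-s})}\,\bE\big[\mathbf 1_{\mathcal A_l}\|\vx_l\|_G^{2\alpha}\big].
\]
By Markov's inequality, the event $\mathcal D_j=\mathcal A_{k_i}\cap\{\|\vx_{k_i}\|_G^2>\eta_iG_{jj}\}$ satisfies
\[
\bP(\mathcal D_j)\le\eta_i^{-\alpha}e^{-\pi_0(1-e^{-s})k_i}\le e^{-\pi_02^ik'}\le\sum_{c\in\cB(b,r_i)}e^{-\pi_c2^ik'}.
\]
A given block $c$ occurs in this sum for at most $v_i$ indices $j$. Therefore
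\[
\sum_j\bP(\mathcal D_j)\le v_iU(2^ik')\le\zeta^{2^i}.
\]

Suppose that neither $\mathcal F$ nor any $\mathcal D_j$ occurs, and let $k_i\le l\le2k_i$. By Lemma \ref{lem:chain}(ii), the event $\mathcal A_{2k_i}$ holds for every column. So each row of $\mPhi_l$ has at most $v_i$ nonzero entries. The energy does not increase and $G_{jj}\le\kappa\sigma^2$. Hence every entry of the $j$th column is bounded in modulus by
\[
\|\vx_l\|\le\sigma^{-1}\|\vx_{k_i}\|_G\le\sqrt{\eta_i\kappa}=\eps/v_i .
\]
Thus $\|\mPhi_l\|_\infty\le\eps$. Summing over $i$ gives $\bP(K_\eps>k)\le2\sum_i\zeta^{2^i}\le4\zeta$ if $\zeta\le1/2$. For $\zeta>1/2$ there is nothing to prove.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mM$ have full column rank and let the problem have growth $(\gamma,d)$. For $0<\eps<1$ and $0<\delta\le1/e$, put $L=\log\big(\gamma\kappa\log(eN)/(\eps\delta)\big)$. With probability at least $1-\delta$,
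\begin{equation}\label{eq:upper}
K_\eps\le T+C_d\,\Lambda L\log\Big(e+\frac T{\Lambda L}\Big),
\end{equation}
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
Choose $C=C(d)$ so large that
\[
C\ge12+6a,\qquad\text{where}\quad a=1+2d+d\log\big(17\cdot2^d(C+1)\big).
\]
Note that $L\ge1$. Put $g=\Lambda L\ge1$, $s=\log(e+T/g)\ge1$ and $k=\lceil T+Cgs\rceil$, and apply Lemma \ref{lem:tail}.

We first bound $v$ and $h$. Since $gs\le g+T$ and $T\le\Lambda\log N$,
\[
k\le(C+1)(g+T)\le(C+1)\Lambda L\log(eN).
\]
Using $\pmax\Lambda=\kappa$, $\gamma\kappa\log(eN)\le e^L$ and $L\le e^L$, we find
\[
r+1\le15\cdot2^d(C+1)\gamma\kappa L\log(eN)+2\le17\cdot2^d(C+1)e^{2L}.
\]
Hence $\log v\le aL$ and $h\le(2+2a)g$.

Next, $Te^{-s}\le g$ and $1-e^{-s}\ge1/2$. Therefore
\[
k'\ge T-g+\tfrac12Cgs-(2+2a)gs\ge T+\big(\tfrac12C-3-2a\big)gs\ge T+(3+a)\Lambda L .
\]
By \eqref{eq:U}, $4vU(k')\le4e^{-3L}\le e^{-L}\le\delta$. This proves \eqref{eq:upper} with $C_d=C+1$.
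\end{proof}

\begin{remark}\label{rem:compare}
Letting $\delta\to0$ shows that $\|\mPhi_k\|_\infty\to0$ almost surely for every full-rank problem. The iterates are bounded by Lemma \ref{lem:moment}, so the convergence in expectation proved in \cite{WL} follows. The bound \eqref{eq:upper} also implies
\begin{equation}\label{eq:additive}
K_\eps\le(C_d+1)(T+\Lambda L).
\end{equation}
With the trivial growth $(\kappa N,0)$, this is the known order $\Lambda\log(\kappa N/(\eps\delta))$. The improvement comes from having $\gamma$ much smaller than $N$.
\end{remark}

\subsection{The leading term}
\begin{theorem}\label{thm:cutoff}
Fix $d$. Consider a sequence of full-rank problems with growth $(\gamma,d)$ and tolerances $\eps\in(0,1)$, where $\gamma$, $\kappa$ and $\eps$ may vary. If $N\to\infty$ and
\begin{equation}\label{eq:regime}
\kappa\log\frac{\gamma\kappa\log N}{\eps}=o(\log N),
\end{equation}
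then $K_\eps/T\to1$ in probability.
\end{theorem}

\begin{proof}
Take $\delta=1/\log(eN)$ in Theorem \ref{thm:upper}. By \eqref{eq:basic}, \eqref{eq:T} and \eqref{eq:regime}, $\Lambda L/T\le\kappa L/\log N\to0$. Since $y\log(e+1/y)\to0$ as $y\to0$, the right side of \eqref{eq:upper} is $(1+o(1))T$.

For the lower bound, let $Z$ be the number of blocks not drawn in the first $k$ steps. If $Z\ge1$, then $\mPhi_k$ has a row of the identity, and so $K_\eps>k$. The indicators summed in $Z$ are negatively correlated, because $1-\pi_b-\pi_c\le(1-\pi_b)(1-\pi_c)$. Thus $\operatorname{Var}Z\le\bE Z$. Chebyshev's inequality and $1-\pi_b\ge e^{-\pi_b/(1-\pmax)}$ give
\[
\bP(K_\eps\le k)\le\bP(Z=0)\le\frac1{\bE Z}\le\frac{1}{U\big(k/(1-\pmax)\big)}.
\]
Fix $\xi\in(0,1)$ and let $k=\lfloor(1-\xi)T\rfloor$. We have $\pmax\le\kappa/N\to0$, so eventually $k/(1-\pmax)\le(1-\xi/2)T$. By \eqref{eq:U}, the probability is then at most $e^{-\xi T/(2\Lambda)}$. This tends to zero, because $T/\Lambda\ge(\log N)/\kappa\to\infty$.
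\end{proof}

\begin{remark}
The lower bound needs no carefully chosen initial error. Let $\vz^{(0)}$ be any array that has, in every block, a row longer than $\eps\|\vz^{(0)}\|_{\max}$. The tolerance cannot be met before all blocks have been drawn. Under \eqref{eq:regime}, the first step at which this single run meets the tolerance is therefore also $(1+o(1))T$ in probability.
\end{remark}

\subsection{The second term}
To show that RPIA needs more than $T$ steps, we look for a block that is drawn only a few times and retains part of its error. It is convenient to work in continuous time. Let $\cN(t)$ be a Poisson process of rate one, independent of $(b_k)$, and perform the $k$th step at its $k$th jump. The blocks are then drawn at the jumps of independent Poisson processes with rates $\pi_b$. For a set $\cS$ of blocks, let $\mPsi_\cS(t)$ be obtained from $\mPhi_{\cN(t)}$ by deleting the factors with blocks outside $\cS$.

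\begin{lemma}\label{lem:slow}
Let $|b|\ge2$. There is a deterministic vector $\vg_b$, with $\mG\vg_b$ supported on $b$, that has the following properties.
\begin{enumerate}[\rm(i)]
\item $|\langle\vg_b,\mPhi\vg_b\rangle_G|\le\kappa\|\mPhi\|_\infty$ for every matrix $\mPhi$.
\item If $b\in\cS$ and $20\le u\le\pi_bt$, then $X=\langle\vg_b,\mPsi_\cS(t)\vg_b\rangle_G$ satisfies
\[
\bP\Big(X>\frac{e^{-u/2}}4\Big)\ge\frac12\,e^{-\pi_bt}\Big(\frac{e^4\pi_bt}u\Big)^{u/8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The smallest eigenvalue of $\mG_{bb}$ is at most $w_b/2$. So there is a unit vector $\vy$ supported on $b$ with $\vy^T\mG\vy\le w_b/2$. Put
\[
\vg=\vg_b=\frac{\mG^{-1}\vy}{(\vy^T\mG^{-1}\vy)^{1/2}}.
\]
Then $\|\vg\|_G=1$, and $\mG\vg$ is supported on $b$. By the Cauchy--Schwarz inequality,
\[
\|\mG\vg\|^2=\frac1{\vy^T\mG^{-1}\vy}\le\vy^T\mG\vy\le\frac{w_b}2 .
\]
It follows that $\mH_c\vg=\vg$ for $c\ne b$, and that $\langle\vg,\mH_b\vg\rangle_G=1-\|\mG\vg\|^2/w_b\ge1/2$. Also $\|\mG\vg\|_1\le\sqrt{|b|w_b}\le\kappa\sigma$ and $\|\vg\|_\infty\le1/\sigma$, which proves (i).

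For (ii), let $\nu$ be the number of draws of $b$ up to time $t$, and put $\theta=u/(\pi_bt)\in(0,1]$. Conditioning on the number of draws in $\cS$ and summing the exponential series, we obtain
\[
\bE\big[\theta^\nu\mPsi_\cS(t)\big]=e^{-t{\bm Y}},\qquad {\bm Y}=\pi_b(\mI-\theta\mH_b)+\sum_{c\in\cS\setminus\{b\}}\pi_c(\mI-\mH_c).
\]
The matrix ${\bm Y}$ is self-adjoint for $\langle\cdot,\cdot\rangle_G$, and $\langle\vg,{\bm Y}\vg\rangle_G\le\pi_b(1-\theta/2)$. Jensen's inequality, applied in an orthonormal eigenbasis of ${\bm Y}$, gives
\begin{equation}\label{eq:jensen}
\bE[\theta^\nu X]\ge e^{-t\langle\vg,{\bm Y}\vg\rangle_G}\ge e^{-\pi_bt+u/2}.
\end{equation}

Let $\mathcal E=\{X>e^{-u/2}/4\}$. We have $X\le1$ by Lemma \ref{lem:moment}. Distinguish the cases that $\mathcal E$ fails, that $\nu<u/8$, and that $\mathcal E$ holds with $\nu\ge u/8$. This gives
\[
\theta^\nu X\le\tfrac14e^{-u/2}\theta^\nu+4^{u/8}(\theta/4)^\nu+\theta^{u/8}\mathbf 1_{\mathcal E}.
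\]
Now $\bE\theta^\nu=e^{-\pi_bt+u}$ and $\bE(\theta/4)^\nu=e^{-\pi_bt+u/4}$. Moreover $4^{u/8}\le e^{u/4}/4$ for $u\ge20$. So each of the first two terms has expectation at most $\frac14e^{-\pi_bt+u/2}$. Comparison with \eqref{eq:jensen} yields $\theta^{u/8}\bP(\mathcal E)\ge\frac12e^{-\pi_bt+u/2}$, which is (ii).
\end{proof}

\begin{theorem}\label{thm:second}
Fix $\gamma$, $d$ and $\kappa_0\ge2$. There are positive constants $c_1$, $c_2$, $\eps_0$ and $N_0$, depending only on these three numbers, with the following property. Consider a full-rank problem with growth $(\gamma,d)$, with $\kappa\le\kappa_0$ and $N\ge N_0$, in which every block has at least two indices. Let $0<\eps\le1/\log N$ and $\ell=\log(1/\eps)$. With probability at least $1-2/\log N$,
\begin{equation}\label{eq:second}
c_1N\ell\log\Big(e+\frac{\log N}\ell\Big)\le K_\eps-T\le c_2N\ell\log\Big(e+\frac{\log N}\ell\Big).
\end{equation}
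The left inequality holds with probability at least $1-1/\log N$ for every $0<\eps\le\eps_0$.
\end{theorem}

\begin{proof}
Implied constants depend only on $\gamma$, $d$ and $\kappa_0$, and $N$ is large.

For the right inequality, take $\delta=1/\log N$ in Theorem \ref{thm:upper}. Since $\eps\le1/\log N$, we have $\ell\le L=O(\ell)$. Also $\Lambda\le\kappa_0N$ and $T/(\Lambda L)\le(\log N)/\ell$, and the inequality follows.

For the left inequality, put $u_0=16(d+2)$ and $\eps_0=\min\{e^{-u_0},(4\kappa_0)^{-2}\}$. Let $\eps\le\eps_0$; this includes $\eps\le1/\log N$ when $N$ is large.

\smallskip
\emph{Step 1: choice of the time.} Define
\[
u=\min\Big\{\ell,\frac{\log N}{\kappa_0}\Big\},\qquad F=\frac u8\log\frac{e^4\log N}{\kappa_0u},\qquad t=T+\frac{FN}{2\kappa_0}.
\]
Then $u\ge u_0\ge20$ and $e^{-u/2}/(4\kappa_0)\ge\eps$. As a function of $u$, the quantity $F$ increases on $[u_0,(\log N)/\kappa_0]$. Hence
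\begin{equation}\label{eq:F}
1\le F\le\frac{\log N}{2\kappa_0},\qquad e^{F/2}\ge\Big(\frac{e^4\log N}{\kappa_0u_0}\Big)^{d+2}.
\end{equation}
By \eqref{eq:basic} and \eqref{eq:T}, we have $\pi_bt\ge T/\Lambda\ge(\log N)/\kappa_0\ge u$ for all $b$. We also have $t=O(N\log N)$ and $\log N\le\pmax t=O(\log N)$.

\smallskip
\emph{Step 2: independent slow blocks.} Let $R=\lceil8D\pmax t\rceil=O(\log N)$, and define the events
\[
\mathcal E_b=\big\{\langle\vg_b,\mPsi_{\cB(b,R)}(t)\vg_b\rangle_G>e^{-u/2}/4\big\}.
\]
Lemma \ref{lem:slow}(ii), \eqref{eq:U} and $\pmax\le\kappa_0/N$ give
\[
\sum_b\bP(\mathcal E_b)\ge\tfrac12e^FU(t)\ge\tfrac12e^{F/2}.
\]
Color the blocks greedily with at most $\gamma(2R+1)^d=O((\log N)^d)$ colors, so that two blocks of the same color are more than $2R$ apart. Within one color the balls $\cB(b,R)$ are disjoint, and so the events $\mathcal E_b$ are independent. By \eqref{eq:F}, for some color their probabilities add up to at least $c_3(\log N)^2$, where $c_3=c_3(\gamma,d,\kappa_0)>0$. Hence some $\mathcal E_b$ occurs, except with probability at most $\exp(-c_3(\log N)^2)$.

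\smallskip
\emph{Step 3: return to the full iteration.} We use Lemma \ref{lem:chain}(i) and the identity $\bE\binom{\cN(t)}R=t^R/R!$. The reversed sequence $(b_{\cN(t)},\dots,b_1)$ contains an $R$-chain from some block with probability at most
\[
N\frac{(D\pmax t)^R}{R!}\le N\Big(\frac e8\Big)^R\le Ne^{-R}\le N^{-7}.
\]
If there is no such chain, Lemma \ref{lem:chain}(ii) applied to $\mG\vg_b$ shows that
\[
\mPhi_{\cN(t)}^T\mG\vg_b=\mPsi_{\cB(b,R)}(t)^T\mG\vg_b\qquad\text{for all }b .
\]
If moreover some $\mathcal E_b$ occurs, then Lemma \ref{lem:slow}(i) gives $\|\mPhi_{\cN(t)}\|_\infty>e^{-u/2}/(4\kappa_0)\ge\eps$. This means that $K_\eps>\cN(t)$. By Chebyshev's inequality, $\cN(t)\ge t-FN/(4\kappa_0)$ except with probability $O((\log N)/N)$. Altogether, with probability at least $1-1/\log N$,
\begin{equation}\label{eq:lowF}
K_\eps-T\ge\frac{FN}{4\kappa_0}.
\end{equation}

\smallskip
\emph{Step 4: the three ranges of $\ell$.} Put $c_4=2\kappa_0^2\log\kappa_0$. Suppose first that $\ell\le(\log N)/\kappa_0$, and let $y=(\log N)/(\kappa_0\ell)\ge1$. Then $F=\ell(4+\log y)/8$, while
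\[
\log\Big(e+\frac{\log N}\ell\Big)=\log(e+\kappa_0y)\le(4+\log y)\log(e+\kappa_0).
\]
So \eqref{eq:lowF} gives the claim.

In the two remaining ranges, $\log(e+(\log N)/\ell)\le\log(e+\kappa_0)$. It therefore suffices to bound $K_\eps-T$ below by a constant times $N\ell$. If $(\log N)/\kappa_0<\ell\le c_4\log N$, then $F=(\log N)/(2\kappa_0)\ge\ell/(2\kappa_0c_4)$, and \eqref{eq:lowF} applies again.

Finally let $\ell>c_4\log N$. We have $\det\mH_b=\prod_\lambda(1-\lambda/w_b)$, where $\lambda$ runs over the eigenvalues of $\mG_{bb}$. Since $|b|\ge2$, each $\lambda$ satisfies $w_b-\lambda\ge\sigma^2$. Thus $\det\mH_b\ge\kappa_0^{-\kappa_0}$. The matrix $\mPhi_k$ has order at least $N$, so its spectral radius, and hence $\|\mPhi_k\|_\infty$, is at least $\kappa_0^{-\kappa_0k/N}$. It follows that $K_\eps\ge N\ell/(\kappa_0\log\kappa_0)$ for every sequence of draws. On the other hand, $T\le\kappa_0N\log N\le N\ell/(2\kappa_0\log\kappa_0)$. This completes the proof.
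\end{proof}

\section{Application to B-spline fittings}\label{sec:4}
Let $\mu_0,\dots,\mu_n$ be the normalized B-splines of order $\varrho$ on a clamped knot vector in $[0,1]$. The knot intervals are the half-open intervals between consecutive distinct knots, the last one being closed. Their lengths are arbitrary. We use de Boor's stability theorem \cite[Chapter XI]{dB}: there is a constant $\Gamma$, depending only on $\varrho$, such that
\begin{equation}\label{eq:deBoor}
|a_i|\le\Gamma\sup\Big\{\Big|\sum_ja_j\mu_j(x)\Big|:\ \mu_i(x)\ne0\Big\}
\end{equation}
for all coefficients $a_j$ and all $i$.

\subsection{The case of curves}
\begin{definition}
Let $\beta\ge1$. The parameters $\{x_h\}$ are \emph{$\beta$-regular} if there is an integer $m_0\ge\varrho$ such that each knot interval $J$ contains between $m_0$ and $\beta m_0$ of them, any two of which are at least $|J|/(\beta m_0)$ apart.
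\end{definition}

The knot rule of \cite{DL,WL} puts nearly the same number of parameters into each knot interval. For that rule, the condition essentially asks for at least $\varrho$ parameters per interval and for comparable chord lengths inside each interval.

\begin{lemma}\label{lem:spline}
If the parameters are $\beta$-regular, then $\mA$ has full column rank, and
$\|\mA_{:,i}\|^2\le C_*\sigma_{\min}^2(\mA)$ for all $i$. The constant $C_*$ depends only on $\varrho$ and $\beta$.
\end{lemma}

\begin{proof}
Let $f=\sum_ia_i\mu_i$, and let $J$ be a knot interval. Put $m_1=\lfloor m_0/\varrho\rfloor\ge m_0/(2\varrho)$. Split the first $\varrho m_1$ parameters in $J$ into $m_1$ groups according to their index modulo $m_1$. Each group has $\varrho$ points, which are at least $|J|/(2\beta\varrho)$ apart. On $J$ the function $f$ is a polynomial of degree less than $\varrho$. By Lagrange interpolation, $\sup_Jf^2$ is at most $\varrho(2\beta\varrho)^{2\varrho-2}$ times the sum of $f(x_h)^2$ over any one group. Adding over the groups gives
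\[
\sup_Jf^2\le\frac{2\varrho^2(2\beta\varrho)^{2\varrho-2}}{m_0}\sum_{x_h\in J}f(x_h)^2 .
\]
At most $\varrho$ B-splines are nonzero on each $J$. So \eqref{eq:deBoor} yields
\[
\|{\bm a}\|^2\le\varrho\Gamma^2\sum_J\sup_Jf^2\le\frac{2\varrho^3\Gamma^2(2\beta\varrho)^{2\varrho-2}}{m_0}\|\mA{\bm a}\|^2 .
\]
Finally, $0\le\mu_i\le1$, and $\mu_i$ vanishes outside at most $\varrho$ knot intervals. Hence $\|\mA_{:,i}\|^2\le\varrho\beta m_0$.
\end{proof}

\begin{theorem}\label{thm:curve}
Apply RPIA curve fitting with B-splines of order $\varrho$, with $\beta$-regular parameters, and with $N\ge2$ blocks of at most $\tau$ consecutive indices.
\begin{enumerate}[\rm(a)]
\item If $\varrho$, $\beta$ and $\tau$ are fixed, $n\to\infty$ and $\log(1/\eps)=o(\log n)$, then $K_\eps/T\to1$ in probability.
\item If no block is a singleton, then Theorem \ref{thm:second} holds with constants depending only on $\varrho$, $\beta$ and $\tau$.
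\item If every block has at least $\tau/2$ indices and $0<\delta\le1/e$, then with probability at least $1-\delta$,
\[
K_\eps\le Cn\Big(\frac{\log(en)}{\tau}+\log\frac{\tau\log(en)}{\eps\delta}\Big),
\]
where $C$ depends only on $\varrho$ and $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:spline} gives $\kappa\le C_*\tau$ and $\Lambda\le C_*(n+1)$. We have $G_{ij}=0$ for $|i-j|\ge\varrho$. So linked blocks are at most $\varrho-1$ places apart in their natural order, and $\cB(b,r)$ has at most $2(\varrho-1)r+1$ blocks. The problem therefore has growth $(2\varrho\tau,1)$. Since $(n+1)/\tau\le N\le n+1$, parts (a) and (b) follow from Theorems \ref{thm:cutoff} and \ref{thm:second}. Part (c) follows from \eqref{eq:additive} and \eqref{eq:T}.
\end{proof}

For fixed $\eps$ and $\delta$, and $\tau$ of order $\log n$, part (c) gives $O(n\log\log n)$ steps. The mean-square estimate gives $O(n\log n)$.

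\subsection{The case of surfaces}
\begin{theorem}\label{thm:surface}
Apply RPIA surface fitting with tensor-product B-splines of order $\varrho$, with $\beta$-regular parameters in both directions, and with $N\ge2$ blocks $\mathrm I\times\mathrm J$. Let each $\mathrm I$ and each $\mathrm J$ consist of at most $\tau$ consecutive indices. Then parts {\rm(a)} and {\rm(b)} of Theorem \ref{thm:curve} hold unchanged. If each $\mathrm I$ and each $\mathrm J$ has at least $\tau/2$ indices and $0<\delta\le1/e$, then with probability at least $1-\delta$,
\[
K_\eps\le Cn^2\Big(\frac{\log(en)}{\tau^2}+\log\frac{\tau\log(en)}{\eps\delta}\Big),
\]
where $C$ depends only on $\varrho$ and $\beta$.
\end{theorem}

\begin{proof}
For $\mM=\mB^T\otimes\mA$, the smallest singular value and the block norms are the products of those of the two factors. Hence $\kappa\le(C_*\tau)^2$ and $\Lambda\le C_*^2(n+1)^2$. Since $\mG=(\mB\mB^T)\otimes(\mA^T\mA)$, a ball of radius $r$ is contained in the product of two univariate balls of radius $r$. The problem therefore has growth $((2\varrho\tau)^2,2)$. The rest is as in the proof of Theorem \ref{thm:curve}.
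\end{proof}

\begin{remark}
Let $\mathrm C^*$ be the least-squares curve. The convex hull property and \eqref{eq:deBoor} give
\[
\Gamma^{-1}\|\vz^{(k)}\|_{\max}\le\sup_{x}\|\mathrm C^{(k)}(x)-\mathrm C^*(x)\|\le\|\vz^{(k)}\|_{\max}.
\]
Suppose that the error is measured by the uniform distance between the curves instead of the control points. For $\eps<1/\Gamma$, the iteration count then lies between $K_{\Gamma\eps}$ and $K_{\eps/\Gamma}$. For surfaces, $\Gamma$ is replaced by $\Gamma^2$.
\end{remark}

\section{Examples}\label{sec:5}
We report no numerical experiments. Our constants are not optimized, and we do not claim that the asymptotic regime is reached at the problem sizes tested in \cite{WL}. The following two examples explain the role of the hypotheses.

\begin{example}
Let $\mG=\mI$. If all blocks are singletons, one draw removes the error of a control point. For every $\eps<1$, the count $K_\eps$ is then the time needed to collect all $N$ coupons, and $(K_\eps-T)/N$ is bounded in probability \cite{ER}. So the assumption on the block sizes cannot simply be dropped from Theorem \ref{thm:second}.

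If all blocks have two indices, each draw halves the error in its block. Then $K_\eps$ is the time needed to collect $j=\lceil\log_2(1/\eps)\rceil$ complete sets of coupons. For fixed $j$, this is $N\log N+(j-1)N\log\log N$ up to an error of order $N$ in probability \cite{NS,ER}. This agrees with the form of the lower bound in \eqref{eq:second}.
\end{example}

\begin{example}\label{ex:star}
The cutoff at $T$ fails without locality, even for bounded $\kappa$. Fix $a\in(0,1)$. Let $\mG$ be block diagonal, with $\nu$ copies of the matrix
\[
\begin{bmatrix}1&-a\nu^{-1/2}\mathbf 1^T\\-a\nu^{-1/2}\mathbf 1&\mI_\nu\end{bmatrix},
\]
where $\mathbf 1$ is the vector of $\nu$ ones. Take $\mM=\mG^{1/2}$ and singleton blocks. Then $N=\nu(\nu+1)$, $\kappa=1/(1-a)$, $\Lambda=\kappa N$ and $T=N\log N$.

In each copy, start with error $z_0=0$ at the first index and $z_1=\dots=z_\nu=1$ at the others. A step replaces $z_0$ by $a\nu^{-1/2}\sum_{j\ge1}z_j$, or replaces one $z_j$ with $j\ge1$ by $a\nu^{-1/2}z_0$. Hence $0\le z_0\le\sqrt\nu$ and $0\le z_j\le1$ at all times. In continuous time the copies are independent, and $\bE\mPhi_{\cN(t)}=e^{-t\mG/N}$. This gives
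\[
\bE z_0(t)=\frac{\sqrt\nu}2\big(e^{-(1-a)t/N}-e^{-(1+a)t/N}\big).
\]
At $t=\frac13\kappa N\log\nu$, the right side is $(\frac12-o(1))\nu^{1/6}$. For large $\nu$, therefore,
\[
\bP(z_0(t)>1)\ge\frac{\bE z_0(t)-1}{\sqrt\nu}\ge\frac14\nu^{-1/3}.
\]
With probability tending to one, some copy has $z_0(t)>1$, and $\cN(t)=(1+o(1))t$. Thus, for every $\eps<1$,
\[
K_\eps\ge\Big(\frac16-o(1)\Big)\Lambda\log N=\Big(\frac\kappa6-o(1)\Big)T
\]
with probability tending to one. In particular, no estimate in terms of $\Lambda$, $\kappa$, $N$ and $\eps$ alone can improve on the order $\Lambda\log N$.
\end{example}

\section{Concluding remarks}\label{sec:6}
For a well-conditioned, locally supported basis and a moderate tolerance, RPIA meets the tolerance everywhere almost as soon as it has touched every block. The conditioning affects only the second term, whose order we have determined under the assumptions of Theorem \ref{thm:second}. We close with three comments.

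\begin{enumerate}[(1)]
\item Wu and Liu \cite{WL} suggest multiplying the adjusting vectors by a weight. For a constant weight $\omega\in(0,2)$, the energy estimate in Lemma \ref{lem:moment} holds with $\omega(2-\omega)\varphi_b$ in place of $\varphi_b$. The proofs of Theorems \ref{thm:upper} and \ref{thm:cutoff} then go through with both $\Lambda$ and $\kappa$ divided by $\omega(2-\omega)$. Under \eqref{eq:regime}, a fixed weight therefore does not change the leading term.
\item The sampling probabilities can change the leading term. If the blocks are drawn uniformly and the steps are kept as they are, then $\sum_b\pi_b\varphi_b\ge1/(\kappa N)$. The same two theorems hold with $\kappa N$ in place of $\Lambda$ and with $T=N\log N$. By Jensen's inequality, this is the smallest possible value of $T$. Under \eqref{eq:regime}, uniform sampling is thus asymptotically at least as fast in the maximum norm as the sampling of \cite{WL}.
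\item The two-sided estimate \eqref{eq:second} requires $\eps\le1/\log N$. For a fixed $\eps\le\eps_0$, under the other assumptions of Theorem \ref{thm:second}, our results place $K_\eps-T$ only between constant multiples of $N\log\log N$ and $N(\log\log N)^2$. We do not know the exact order in this case.
\end{enumerate}

\end{document}
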